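# Lack of Memory and the Limits of Tuning for Asymmetric Kernel Density Estimators from Length Biased Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a sample from the length biased density $g(x)=\mu^{-1}xf(x)$, $x\ge0$. To estimate $f$ when $f(0)>0$, Chaubey and Li proposed asymmetric kernel estimators with a bandwidth $v$, a shift $\varepsilon$ and an optional renormalization. We find the smallest integrated squared error that these estimators can have as $(v,\varepsilon)$ varies over a fixed bounded range, even when the choice uses both the sample and $f$. We assume that $f(0)>0$ and that $f$ has a finite mean and two derivatives in a weighted $L^2$ sense. The kernels covered include the gamma and inverse Gaussian ones.

Exactly two rates occur. If the estimator is renormalized and $f(x+\tau)$ is proportional to $f(x)$ for some permitted shift $\tau>0$, the smallest error is asymptotic in probability to an explicit positive multiple of $n^{-4/5}$. Otherwise it is asymptotic to an explicit positive multiple of $n^{-4/7}$. In particular, with shifts tending to zero, the rate $n^{-4/7}$ can be beaten only at exponential densities. A data-driven rule attains both constants. The biased cross-validation rule proposed with the estimators attains neither rate: it gives $n^{-4/9}$, or $n^{-1/2}$ for a renormalized estimator of an exponential density.

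## 1 Introduction

When the chance of recording a nonnegative quantity is proportional to its size, the observations $X_1,\dots,X_n$ are independent with density

$$g(x)=\mu^{-1}xf(x),\qquad \mu=\int_0^\infty xf(x)\,dx, \tag{1.1}$$

where $f$ is the density of interest. Cox [6] estimated the distribution function $F$ by giving $X_i$ a weight proportional to $1/X_i$. Jones [9] smoothed that estimator with a symmetric kernel.

For direct data, kernels that respect the half-line were introduced by Chen [4], Scaillet [13], and Chaubey, Sen and Sen [3]. Chaubey and Li [2] adapted the last construction to (1.1). Their estimators smooth on a multiplicative scale with bandwidth $v$, and are evaluated at $x+\varepsilon$ so that they need not vanish at the origin. Dividing by the integral gives their *corrected* estimators. They chose $(v,\varepsilon)$ by biased cross-validation (BCV), and their simulations showed large gains from the correction when $f(0)>0$.

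The case $f(0)>0$ is the reason for the shift. However, the central limit theorems in [2] assume $E(X_1^{-2})=\mu^{-1}\int f(x)x^{-1}dx<\infty$, which excludes this case. The same integral appears in the sharp minimax constant of Efromovich [7] and in the bandwidth theory of Borrajo, González-Manteiga and Martínez-Miranda [1]. Mnatsakanov and Ruymgaart [11] studied the pointwise error of a related estimator with no shift. Ouimet [12] gives worst-case bounds for Chen's estimator from direct data. None of these works determines how well the estimators of [2] can be tuned at a given density.

We answer that question under the conditions of Section 2. Call $\tau>0$ a *lag* of $f$ if the residual life at age $\tau$ again has density $f$. The existence of a lag is the almost-lack-of-memory property of Chukova and Dimitrov [5]. The orders of the integrated squared error turn out to be as follows.

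| Estimator and density | Best tuning | BCV tuning of [2] |
|---|---|---|
| Uncorrected | $n^{-4/7}$ | $n^{-4/9}$ |
| Corrected, no lag among the permitted shifts | $n^{-4/7}$ | $n^{-4/9}$ |
| Corrected, such a lag exists, $f$ not exponential | $n^{-4/5}$ | $n^{-4/9}$ |
| Corrected, $f$ exponential | $n^{-4/5}$ | $n^{-1/2}$ |

These results concern the estimators of [2] at each fixed $f$. They are not minimax bounds over all estimators.

The leading bias and variance terms for small $(v,\varepsilon)$ are already in [2], and formally balancing them suggests the exponent $4/7$. A lower bound requires two further steps. First, one must find every density for which smoothing, shifting and renormalizing can cancel, either exactly or to first order. Second, one must control the random error over the whole parameter range, including $\varepsilon=0$, although $1/X_1$ has infinite variance. For the second step we follow the idea of Stone [15] and of Marron and Härdle [10] of comparing the error with its mean uniformly in the parameters.

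Section 2 introduces the estimators and states the limits for the best attainable error. Section 3 treats smoothing parameter selection. The proofs are in the appendix.

## 2 Preliminary Notions and the Best Attainable Error

Write $\bar F=1-F$, and let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(0,\infty)$. Cox's estimators are

$$\hat\mu=\Big(\frac1n\sum_{i=1}^nX_i^{-1}\Big)^{-1},\qquad F_n(x)=\frac{\hat\mu}{n}\sum_{i=1}^nX_i^{-1}I\{X_i\le x\}.$$

Let $q_v$ be a density with mean one. For $\theta=(v,\varepsilon)$ and $j\in\{0,1\}$ put

$$f_\theta^+(x)=\frac{\hat\mu}{n(x+\varepsilon)^2}\sum_{i=1}^n\Big(\frac{X_i}{x+\varepsilon}\Big)^jq_v\Big(\frac{X_i}{x+\varepsilon}\Big),\qquad f_\theta^*=\frac{f_\theta^+}{\int_0^\infty f_\theta^+}. \tag{2.1}$$

For $j=0$ these are the estimators (2.18) and (2.23) of [2], based on $F_n$. For $j=1$ they are (2.28) and (2.34) of [2], based on the empirical distribution function.

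Fix one of the four estimators and call it $f_\theta$. Set $\iota=1$ if it is corrected and $\iota=0$ otherwise, and let $ISE(\theta)=\|f_\theta-f\|^2$. We use the following conditions.

**A.** $f(0)>0$, $\mu<\infty$, $f$ and $f'$ are locally absolutely continuous, and
$$\|f\|_*:=\|f\|+\|(1+x)f'\|+\|(1+x)^2f''\|<\infty.$$

**B.** $\theta$ ranges over $\Theta=(0,v_0]\times[0,\varepsilon_0]$, where $0<v_0<1$ and $\varepsilon_0>0$ are fixed and $\bar F(\varepsilon_0)>0$.

**C.** Each $q_v$ is strictly positive on $(0,\infty)$ and has mean one. The function $k_v(y)=vq_v(e^{vy})$ and its first three $y$-derivatives extend continuously to $[0,v_0]\times\mathbb R$, and $k=k_0$ satisfies $\int y^2k=1$. For some $\gamma,C>0$, with $e(y)=\exp(-\gamma|y|-6y_+)$,
$$|\partial_y^rk_v(y)|\le Ce(y)\quad(r\le3),\qquad |\partial_v\partial_y^rk_v(y)|\le Cv^{-C}e(y)\quad(r\le2).$$

**Remark 1:** The gamma kernel with shape $v^{-2}$ and scale $v^2$ satisfies C, with $k$ standard normal. Indeed,
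$$k_v(y)=c_v\exp\{-vy-\varphi\},\qquad \varphi=(e^{vy}-1-vy)/v^2,\qquad c_v\to(2\pi)^{-1/2}.$$
Here $\varphi\ge y^2/2$ for $y\ge0$, and $\varphi\ge|y|/v_0-v_0^{-2}$ for $y\le0$. The derivative bounds follow from $\partial_y\varphi=y+v\varphi$ and $v\partial_v\varphi=y\partial_y\varphi-2\varphi$.

The inverse Gaussian kernel has $k_v(y)=(2\pi)^{-1/2}\exp\{-3vy/2-(\cosh vy-1)/v^2\}$. It satisfies C with the same $k$, and so does the reciprocal inverse Gaussian kernel rescaled to have mean one.

A number $\tau>0$ with $\bar F(\tau)>0$ is a lag precisely when

$$f(x+\tau)=\bar F(\tau)f(x)\quad\text{for all }x\ge0. \tag{2.2}$$

Equivalently, $f$ is a decaying exponential times a $\tau$-periodic function. For a corrected estimator let $\mathcal P$ be the set of lags in $(0,\varepsilon_0]$. **For an uncorrected estimator set $\mathcal P=\emptyset$.**

The bias will be described by

$$\mathcal L\phi=\big(\tfrac12x^2\phi'+jx\phi\big)',\qquad d=f'+\iota f(0)f,$$

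$$J_\tau(x)=\tfrac12(x+\tau)^2f'(x)+j(x+\tau)f(x),\qquad b_\tau=J_\tau'+J_\tau(0)f.$$

Thus $b_0=\mathcal Lf$. Also, $d=0$ if and only if $\iota=1$ and $f$ is exponential. With $R(k)=\int k^2$, the variance constants are

$$\kappa=\mu f(0)R(k),\qquad \kappa_\tau=\frac{\mu R(k)}{\bar F(\tau)^2}\int_\tau^\infty\frac{f(z)}{z^2}\,dz.$$

### 2.1 The Error in the Absence of a Lag

**Theorem 2.1** *If A–C hold and $\mathcal P=\emptyset$, then*

$$n^{4/7}\inf_{\theta\in\Theta}ISE(\theta)\ \xrightarrow{P}\ C_1:=\min_{s,t>0}\Big\{\|s^2b_0+td\|^2+\frac{\kappa}{st}\Big\}, \tag{2.3}$$

*and $C_1>0$. The limit is attained by $v=sn^{-1/7}$, $\varepsilon=tn^{-2/7}$ at the minimizing $(s,t)$.*

Substituting $t=cs^2$ and differentiating gives

$$C_1=\frac73\Big(\frac{3\kappa}{4c_*}\Big)^{4/7}\|b_0+c_*d\|^{6/7},$$

where $c_*$ is the positive root of $\|d\|^2c^2-\langle b_0,d\rangle c-2\|b_0\|^2=0$.

The infimum in (2.3) is taken after the sample has been seen. By Fatou's lemma, every selector $\hat\theta\in\Theta$ therefore has $\liminf n^{4/7}E\,ISE(\hat\theta)\ge C_1$.

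### 2.2 The Error in the Presence of a Lag

**Theorem 2.2** *If A–C hold and $\mathcal P\ne\emptyset$, then*

$$n^{4/5}\inf_{\theta\in\Theta}ISE(\theta)\ \xrightarrow{P}\ C_2:=\min_{\tau,s,t}\Big\{\|s^2b_\tau+td\|^2+\frac{\kappa_\tau}{s}\Big\}, \tag{2.4}$$

*and $C_2>0$. The minimum is over $\tau\in\mathcal P$, $s>0$ and $t\in\mathbb R$, with $t\le0$ if $\tau=\varepsilon_0$. The limit is attained by $v=sn^{-1/5}$, $\varepsilon=\tau+tn^{-2/5}$ at a minimizer.*

Here the best shift does not tend to zero. Requiring it to do so, as in [2], yields a characterization of the exponential law.

**Corollary 2.1** *Assume A–C. There is a selector $\hat\theta=(\hat v,\hat\varepsilon)\in\Theta$ with $\hat\varepsilon\xrightarrow{P}0$ and $ISE(\hat\theta)=o_P(n^{-4/7})$ if and only if the estimator is corrected and $f$ is exponential.*

**Remark 2:** Two of the densities simulated in [2] have $f(0)>0$. One is $\chi^2_2$, which is exponential. The other is $0.2e^{-x/2}+0.6e^{-x}$. It has no lag, but $\|f'\|^2=0.27$ and $\|f'+f(0)f\|^2=0.0012$, so the correction divides the first-order shift bias by 15. Both examples thus lie in or near the exceptional family.

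**Remark 3:** It is suggested in [2] that inverse Gaussian or reciprocal inverse Gaussian kernels could reduce the error further. The constants $C_1$ and $C_2$ depend on the kernel only through the factors $R(k)^{4/7}$ and $R(k)^{4/5}$, so these substitutions leave them unchanged. Moreover, $R(k)\ge3/(5\sqrt5)$ for every density of unit variance (see [8]), against $1/(2\sqrt\pi)$ for the normal density. Hence no kernel satisfying C improves on the gamma kernel by as much as 3% in $C_1$ or 4% in $C_2$.

**Remark 4:** The bound on the shift cannot simply be dropped. Consider a corrected estimator and the densities $f_\alpha\propto e^{-x}(3+\cos x+\cos\alpha x)$, $1\le\alpha\le2$. Such a density has a lag exactly when $\alpha$ is rational.

Let $O_m$ be the set of $\alpha$ for which some $n\ge m$ and some nonrandom $\theta\in(0,v_0]\times[0,\infty)$ give $P\{ISE(\theta)<n^{-4/5}\log n\}>1-1/m$. This set is open, because $f_\alpha$ is continuous in $L^2$ and the law of the sample is continuous in total variation. It contains the rationals by Theorem 2.2. By Baire's theorem, $\bigcap_mO_m$ contains an irrational $\alpha$. That density has no lag, yet unbounded shifts beat $n^{-4/7}$ along a subsequence.

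## 3 Smoothing Parameter Selection

### 3.1 Biased Cross-Validation

In our notation the four criteria (3.42)–(3.45) of [2] are

$$BCV(\theta)=\big\|v^2\mathcal Lf_\theta^++\varepsilon\{(f_\theta^+)'+\iota f_\theta^+(0)f_\theta^+\}\big\|^2+\frac{R(k)\hat\mu}{nv}\int_0^\infty\frac{f_\theta^+(x)}{(x+\varepsilon)^2}\,dx. \tag{3.1}$$

The term multiplied by $\varepsilon$ is read as zero when $\varepsilon=0$. We write $Z_n\asymp_Pa_n$ if both $Z_n/a_n$ and $a_n/Z_n$ are bounded in probability.

**Theorem 3.1** *Assume A–C, and let $\hat\theta=(\hat v,\hat\varepsilon)$ minimize (3.1) over $\Theta$ to within $1/n$.*

*(a) If the estimator is uncorrected or $f$ is not exponential, then $\hat v\asymp_Pn^{-1/9}$, $\hat\varepsilon\asymp_Pn^{-2/9}$ and*

$$n^{4/9}ISE(\hat\theta)\ \xrightarrow{P}\ \frac59\min_{s,t>0}\Big\{\|s^2b_0+td\|^2+\frac{\mu f(0)R(k')}{3s^3t}\Big\}>0. \tag{3.2}$$

*(b) If the estimator is corrected and $f$ is exponential, then $\hat v\asymp_Pn^{-1/8}$, $\hat\varepsilon\asymp_Pn^{-1/8}$ and $ISE(\hat\theta)\asymp_Pn^{-1/2}$.*

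**Remark 5:** BCV therefore selects a positive shift with probability tending to one, in agreement with the experiments in [2]. It loses in rate because the first term of (3.1) contains the variance of $\varepsilon(f_\theta^+)'$. This is larger than the variance of $f_\theta^+$ by a factor of order $v^{-2}$. Scott and Terrell [14] identified and subtracted the analogous term for ordinary kernel estimators, where it affects only constants.

### 3.2 A Rule That Attains the Bounds

Let $\psi$ be a smooth density with compact support in $(0,1)$. Let $\chi$ be a smooth function equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$. With $\ell=\log n$, define the pilot estimator

$$\check f(x)=\chi(x/\ell)\int\ell\,\psi(\ell(u-x))\,dF_n(u).$$

Estimate $b_\tau,d,\kappa,\kappa_\tau$ by substituting $\check f,\hat\mu,F_n$ for $f,\mu,F$. To detect lags, put $\mathcal T_n=\{i\varepsilon_0/n:1\le i\le n\}\cap[1/\ell,\infty)$ and

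$$\hat{\mathcal P}=\Big\{\tau\in\mathcal T_n:\ \sup_{x\ge0}|\bar F_n(x+\tau)-\bar F_n(\tau)\bar F_n(x)|\le n^{-9/20}\Big\}.$$

For an uncorrected estimator set $\hat{\mathcal P}=\emptyset$. Define $\check\theta$ as follows.

1. If $\hat{\mathcal P}=\emptyset$, minimize the estimated criterion in (2.3) and take $\check\theta=(sn^{-1/7},tn^{-2/7})$.
2. Otherwise minimize the estimated criterion in (2.4) over $\tau\in\hat{\mathcal P}$, $s>0$ and $t\in\mathbb R$, imposing $t=0$ if $\hat{\mathcal P}=\mathcal T_n$. Take $\check\theta=(sn^{-1/5},\tau+tn^{-2/5})$.

Each minimization is to within $1/n$ and subject to $\check\theta\in\Theta$. If an estimated variance constant is not positive, take any point of $\Theta$.

**Theorem 3.2** *If A–C hold, then $ISE(\check\theta)\big/\inf_\Theta ISE\xrightarrow{P}1$.*

## 4 Appendix

Conditions A–C are in force throughout. Positive constants $c,C$ may depend on $f$, the kernel and $\Theta$, but not on $n$ or $\theta$. We abbreviate "with probability tending to one" to w.h.p.

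### 4.1 Lemmas on the Bias

Let $U$ have density $q_v$. Let $Y$ and $W$ be independent, where $Y$ has density $f$ and $1/W$ has density $u^jq_v(u)$. Then $1\le EW<\infty$, and $YW$ has density

$$T_vf(z)=E\{U^{1+j}f(zU)\}.$$

Put $T_0f=f$. For $\theta$ in the closure $\bar\Theta$ define

$$m_\theta=T_vf(\cdot+\varepsilon),\qquad N_\theta=\int_0^\infty m_\theta,\qquad h_\theta=m_\theta-N_\theta^{\iota}f,$$

$$\mathcal D_\theta\phi=v^2\mathcal L\phi+\varepsilon\phi'+\iota\varepsilon m_\theta(0)\phi,\qquad H_\theta=\mathcal D_\theta m_\theta.$$

The function $h_\theta$ governs the bias of $f_\theta$, and $H_\theta$ is the nonrandom counterpart of the bias estimate in (3.1).

The norm $\|\phi\|_*$ controls the supremum norms of $\phi$ and $\phi'$. Dilations and left translations are strongly continuous in this norm, and $\|f(u\,\cdot)\|_*\le u^{-1/2}(1\vee u)^2\|f\|_*$. Substituting $u=e^{vy}$ and using C, we see that $\theta\mapsto m_\theta$ is $\|\cdot\|_*$-continuous on $\bar\Theta$. Hence $N_\theta=1-\int_0^\varepsilon T_vf$ is continuous, and $h_\theta$ and $H_\theta$ are continuous in $L^2$. Moreover $N_\theta\ge c$, and $N_\theta<1$ when $\varepsilon>0$.

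**Lemma 4.1**

*(a) Let $\phi\ge0$ satisfy $\|\phi\|_*<\infty$, $0<\int\phi\le1$ and $\int x\phi<\infty$. Then $\mathcal L\phi+t\{\phi'+\iota\phi(0)\phi\}\ne0$ for every $t\ge0$.*

*(b) If $\tau\in\mathcal P$, then $b_\tau+td\ne0$ for every real $t$.*

*(c) On $\bar\Theta$, $h_\theta=0$ if and only if $v=0$ and $\varepsilon\in\mathcal P\cup\{0\}$. Also, $H_\theta=0$ if and only if $\theta=(0,0)$.*

**Proof:** (a) If the expression vanishes, integration from $0$ to $x$ gives

$$\tfrac12x^2\phi'+jx\phi+t\phi=t\phi(0)\Big(1-\iota\int_0^x\phi\Big)\ge0.$$

So $x^{2j}e^{-2t/x}\phi(x)$ is nondecreasing. It is positive somewhere, and hence $\phi(x)\ge cx^{-2}$ for large $x$. This contradicts $\int x\phi<\infty$.

(b) Suppose that $b_\tau+td=0$. Evaluate this identity at $x+l\tau$ for an integer $l$, use (2.2), divide by $l^2\bar F(\tau)^l$, and let $l\to\infty$. We get $f''=0$ almost everywhere, which is impossible for a density on the half-line.

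(c) If $h_\theta=0$ and $\varepsilon>0$, then $\iota=1$, because $N_\theta<1$. The assertion about $h_\theta$ for $v=0$ is now just (2.2).

Suppose that $v>0$ and $h_\theta=0$. If $\varepsilon=0$, then $\log Y+\log W$ has the same law as $\log Y$. Characteristic functions near zero then force $W=1$, which is false.

If $\varepsilon>0$, then $N_\theta\bar F(x)=P(YW>x+\varepsilon)$ for all $x\ge0$. This is positive because $W$ is unbounded. Put $\Psi(x)=E(Y-x)_+$. Integration and Jensen's inequality, conditionally on $Y$, give

$$N_\theta\Psi(x)=E(YW-\varepsilon-x)_+\ge\Psi(x+\varepsilon).$$

Thus $\Psi$ decays exponentially, and so does $\bar F$. On the other hand, $\bar F(x)\ge P(W>4)\bar F(x/2)$ for $x\ge\varepsilon$. Iterating this bounds $\bar F$ below by a power of $x$, a contradiction.

If $v>0$, then $H_\theta\ne0$ by (a) with $\phi=m_\theta$. If $v=0<\varepsilon$ and $H_\theta=0$, then

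$$m_\theta(x)=m_\theta(0)\Big(1-\iota\int_0^xm_\theta\Big)\ge m_\theta(0)F(\varepsilon).$$

Integrability forces $m_\theta(0)=0$ and hence $m_\theta=0$, contrary to B. ∎

Let $\delta(\varepsilon)$ be the distance from $\varepsilon$ to $\mathcal P\cup\{0\}$. Put $(p,d_1)=(1,d)$ if $d\ne0$, and $(p,d_1)=(2,-f(0)^2f)$ if $d=0$.

**Lemma 4.2** *Uniformly in $\tau\in\mathcal P\cup\{0\}$, as $v\to0$ and $\sigma=\varepsilon-\tau\to0$,*

$$h_\theta=\bar F(\tau)(v^2b_\tau+\sigma d)+o(v^2+|\sigma|)\quad\text{in }L^2. \tag{4.1}$$

*As $\theta\to(0,0)$,*

$$H_\theta=v^2b_0+\varepsilon^pd_1+o(v^2+\varepsilon^p)\quad\text{in }L^2. \tag{4.2}$$

*If $d\ne0$, the set $\mathcal P$ is finite. In all cases, throughout $\bar\Theta$,*

$$\|h_\theta\|\ge c\{v^2+\delta(\varepsilon)\},\qquad\|H_\theta\|\ge c(v^2+\varepsilon^p). \tag{4.3}$$

**Proof:** By A, the map $\Phi(u)=u^{1+j}f(u\,\cdot)$ is twice continuously differentiable from $(0,\infty)$ into $L^2$. It satisfies $\Phi''(1)=2\mathcal Lf$ and $\|\Phi(u)\|=u^{j+1/2}\|f\|$. Its second-order Taylor remainder at 1 therefore has norm $(u-1)^2\omega(u)$, where $\omega$ is bounded and tends to zero at 1. Since $EU=1$ and $E(U-1)^2\sim v^2$, dominated convergence gives

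$$T_vf=f+v^2\mathcal Lf+o(v^2),\qquad N_\theta=\bar F(\varepsilon)-v^2J_0(\varepsilon)+o(v^2).$$

Now expand $f(\cdot+\varepsilon)$ and $\bar F(\varepsilon)$ to first order about $\tau$. By (2.2),

$$f'(\cdot+\tau)=\bar F(\tau)f',\qquad f(\tau)=\bar F(\tau)f(0),\qquad J_0(\cdot+\tau)=\bar F(\tau)J_\tau.$$

This gives (4.1).

If $d\ne0$, then (4.2) follows from $\|m_\theta-f\|_*\to0$. Otherwise $f=\lambda e^{-\lambda x}$ and $\iota=1$. The Taylor argument then also applies to $(T_vf)'=-\lambda E\{U^{2+j}f(U\cdot)\}$. It shows that $T_vf-f$ and its derivative are $O(v^2)$ in $L^2$, so $T_vf-f=O(v^2)$ uniformly as well. Consequently

$$m_\theta'+m_\theta(0)m_\theta=\lambda(e^{-\lambda\varepsilon}-1)e^{-\lambda\varepsilon}f+O(v^2),$$

and (4.2) follows.

If $d\ne0$, then (4.1) with $v=0$ shows that every point of the compact set $\mathcal P\cup\{0\}$ is isolated. So this set is finite. Lemma 4.1 and compactness then give

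$$\|s^2b_\tau+td\|\ge c(s^2+|t|),\qquad\tau\in\mathcal P\cup\{0\}, \tag{4.4}$$

where $t\ge0$ is required if $\tau=0$. If $d=0$, then $\mathcal P=(0,\varepsilon_0]$, and (4.4) holds for $t=0$ by continuity in $\tau$. In that case $b_0/f$ is a quadratic polynomial, so $b_0$ and $d_1$ are linearly independent.

Take $\tau$ nearest to $\varepsilon$ in (4.1). The two expansions now prove (4.3) near the zero sets found in Lemma 4.1(c). Continuity proves it elsewhere. ∎

### 4.2 Lemmas on the Random Error

**Lemma 4.3** *Both $\hat\mu-\mu$ and $D_n=\sup_x|F_n(x)-F(x)|$ are $O_P(\sqrt{\log n/n})$.*

**Proof:** Put $A_n(x)=\mu n^{-1}\sum_iX_i^{-1}I\{X_i>x\vee n^{-1}\}$. Its mean is $\bar F(x)+O(1/n)$. Symmetrize, order the observations, and apply Doob's $L^2$ inequality to the resulting sums with random signs. This gives

$$E\sup_x|A_n-EA_n|\le4\big(\mu^2n^{-1}E[X_1^{-2};X_1>n^{-1}]\big)^{1/2}=O(\sqrt{\log n/n}).$$

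Also $P(\min_iX_i\le1/n)=O(1/n)$. Outside that event, $\mu/\hat\mu=A_n(0)$ and $\bar F_n=A_n/A_n(0)$. ∎

The unshifted estimator $f^+_{(v,0)}$ is the density of $YW$ when $Y$ has law $F_n$. Hence, for every $v$ and $z$,

$$\Big|\int_0^z\big(f^+_{(v,0)}-T_vf\big)\Big|\le D_n. \tag{4.5}$$

Set

$$z_n=n^{-1/2}\log^2n,\qquad\bar\varepsilon=\varepsilon\vee z_n,\qquad w=\frac1{nv\bar\varepsilon},\qquad\Theta_n=\{\theta\in\Theta:v\ge n^{-3}\}.$$

Let $\|\cdot\|_\theta$ be the $L^2$ norm on $\{x\ge0:x+\varepsilon\ge z_n\}$. It equals $\|\cdot\|$ when $\varepsilon\ge z_n$. The function $\xi_\theta=(\mu/\hat\mu)f_\theta^+-m_\theta$ is a centered average of i.i.d. terms. We treat two cases together:

$$\text{(I)}\ \ (a,\eta,\Lambda)=(h_\theta,\ \xi_\theta,\ 1);\qquad\text{(II)}\ \ (a,\eta,\Lambda)=\Big(H_\theta,\ \mathcal D_\theta\xi_\theta,\ 1+\frac{\varepsilon}{v\bar\varepsilon}\Big).$$

In each case put $M=\|a\|_\theta^2+E\|\eta\|_\theta^2$ and $\rho=\|a\|+\Lambda\sqrt w$.

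**Lemma 4.4**

*(a) For $r=0,1$, uniformly in $\varepsilon$ and large $n$, as $v\to0$,*

$$E\|\xi_\theta^{(r)}\|_\theta^2\sim\frac{\mu R(k^{(r)})}{nv^{1+2r}}\int_{\bar\varepsilon}^\infty\frac{f(z)}{z^{2+2r}}\,dz\ \asymp\ \frac1{n(v\bar\varepsilon)^{1+2r}}. \tag{4.6}$$

*Also $E\|\mathcal D_\theta\xi_\theta-\varepsilon\xi_\theta'\|_\theta^2\le Cw$ on $\Theta$.*

*(b) Uniformly on $\Theta$ for large $n$, $M\asymp\rho^2$ in case (I) and $M+w\asymp\rho^2$ in case (II).*

*(c) In both cases, $\sup_{\Theta_n}\rho^{-1}\big|\,\|a+\eta\|_\theta-M^{1/2}\big|\xrightarrow{P}0$.*

**Proof:** (a) Write $z=x+\varepsilon$ and $y=v^{-1}\log(X/z)$. The uncentered summand of $\xi_\theta$ is $K(z,X)=\mu z^{-2}(X/z)^jq_v(X/z)$, and

$$\partial_z^rK=\mu v^{-1-r}z^{-2-r}k_{v,r}(y), \tag{4.7}$$

where $k_{v,0}=e^{jvy}k_v$ and $k_{v,r+1}=-k_{v,r}'-(2+r)vk_{v,r}$. For $r\le3$ we have $|k_{v,r}|\le C\bar e$, where $\bar e(y)=e^{y_+}e(y)$. Also $k_{v,r}\to(-1)^rk^{(r)}$ as $v\to0$. A change of variable gives

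$$E(\partial_z^rK)^2=\mu v^{-1-2r}z^{-2-2r}\int e^{2vy}k_{v,r}(y)^2f(ze^{vy})\,dy.$$

The last integral tends to $R(k^{(r)})f(z)$ uniformly in $z$, because $u\mapsto f(e^u)$ is bounded and uniformly continuous. The squared mean has integral $O(1)$, which is negligible. By A and B, $\int_u^\infty f(z)z^{-2-2r}dz\asymp u^{-1-2r}$ for $0<u\le\varepsilon_0$. This proves (4.6).

By (4.7), the uncentered summand $G$ of $\eta$ satisfies

$$|G(z,X)|\le C\Lambda v^{-1}z^{-2}\bar e(y),\qquad z\ge\bar\varepsilon. \tag{4.8}$$

The same change of variable gives $E\|\eta\|_\theta^2\le C\Lambda^2w$. The summand of $\mathcal D_\theta\xi_\theta-\varepsilon\xi_\theta'$ satisfies (4.8) with $\Lambda=1$, which completes (a).

(b) By continuity and (4.1)–(4.2), the family $\{a/(v^2+\varepsilon):\theta\in\Theta\}$ is relatively compact in $L^2$. Its norms on $[0,z_n]$ therefore tend to zero uniformly. Truncation occurs only when $\varepsilon<z_n$, and then $\varepsilon=o(\sqrt w)$. Together with (4.3), this gives

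$$\|a\|_\theta\ge\|a\|-o(1)(\|a\|+\sqrt w).$$

For $v$ below a small constant, (a) gives $E\|\xi_\theta\|_\theta^2\asymp w$ and $E\|\varepsilon\xi_\theta'\|_\theta^2\asymp(\varepsilon/(v\bar\varepsilon))^2w$. Then (b) follows from the triangle inequality. For the remaining $v$, we have $\|a\|\ge c$ and $\Lambda^2w\to0$, so (b) holds again.

(c) We use the following consequence of Talagrand's inequality [16, Theorem 1.4]. Let $V_1,\dots,V_n$ be i.i.d. in a separable Hilbert space, with $\|V_i\|\le B$. Put $Z=\|\sum V_i\|$ and $\Sigma=E\sup_{\|u\|\le1}\sum\langle V_i,u\rangle^2$. Then, for a universal constant $K_0$ and all $t>0$,

$$P(|Z-EZ|\ge t)\le K_0\exp\Big\{-\frac{t^2}{K_0(\Sigma+Bt)}\Big\}. \tag{4.9}$$

Apply this with the norm $\|\cdot\|_\theta$ and $V_i=\{G(\cdot,X_i)-EG+a\}/n$. Then $Z=\|a+\eta\|_\theta$ and $EZ^2=M$. From (4.8), for $x>0$ and $z\ge\bar\varepsilon$,

$$\|G(\cdot,x)\|_\theta^2\le\frac{C\Lambda^2}{v\bar\varepsilon^3},\qquad\int_{\bar\varepsilon}^\infty|G(z,x)|\,dz\le\frac{C\Lambda}{x},\qquad\int_0^\infty|G(z,x)|\,dx\le\frac{C\Lambda}{z}.$$

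Since $n\bar\varepsilon^2\ge\log^4n$, the first bound allows $B=C\rho/\log^2n$. The other two bounds, the Cauchy–Schwarz inequality and $g(x)\le Cx$ give $E\langle G,u\rangle_\theta^2\le C\Lambda^2/\bar\varepsilon$ whenever $\|u\|_\theta\le1$.

Now $\Sigma$ is the expected operator norm of $\sum V_i\otimes V_i$. Center this sum, and bound the centered part by its Hilbert–Schmidt norm. We obtain

$$\Sigma\le C\Lambda^2vw+\frac{\|a\|^2}{n}+\big(nE\|V_1\|_\theta^4\big)^{1/2}\le C\Lambda^2vw+\frac{C\rho^2}{\log^2n}.$$

If $v\le\log^{-2}n$, then $\Lambda^2vw\le\rho^2/\log^2n$. Otherwise $\Lambda^2vw\le Cn^{-1/2}\log^2n$, while $\rho^2\ge cv^4\ge c\log^{-8}n$. In both cases $\Sigma\le C\rho^2/\log^2n$.

Thus (4.9) gives $\operatorname{Var}Z\le C\rho^2/\log^2n$, and for large $n$,

$$P\big\{|Z-M^{1/2}|>2\rho(\log n)^{-1/4}\big\}\le K_0\exp(-c\log^{3/2}n).$$

This bound can be summed over any grid of polynomial size.

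It remains to pass from a grid to $\Theta_n$. For $v\ge n^{-3}$ and $z\ge z_n$, condition C and (4.7) bound $\partial_z^rK$ $(r\le3)$ and $\partial_v\partial_z^rK$ $(r\le2)$ by $n^Cz^{-2-r}$, whatever the value of $X$. Their expectations obey the same bounds. The scalars $N_\theta$ and $m_\theta(0)$ are Lipschitz in $\theta$ with constant $n^C$. Allowing for the moving endpoint in $\|\cdot\|_\theta$, it follows that $Z$, $M^{1/2}$ and $\sqrt w$ are Hölder continuous of order $1/2$ in $\theta$, with nonrandom constant $n^C$. Since $\rho\asymp(M+w)^{1/2}\ge cn^{-1/2}$, a sufficiently fine polynomial grid proves (c). ∎

### 4.3 Proofs of Theorems 2.1 and 2.2 and Corollary 2.1

By Lemma 4.3 and (4.5), uniformly on $\Theta$,

$$f_\theta-f=r_\theta N_\theta^{-\iota}(h_\theta+\xi_\theta)+(r_\theta-1)f,\qquad r_\theta=1+O_P(\sqrt{\log n/n}),$$

for a scalar $r_\theta$. In case (I) we have $\rho\ge c(v^2+\sqrt w)\ge cn^{-2/5}$, so the last term is negligible. Lemma 4.4 gives, uniformly on $\Theta_n$,

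$$\|f_\theta-f\|_\theta^2=(1+o_P(1))\,N_\theta^{-2\iota}\big(\|h_\theta\|_\theta^2+E\|\xi_\theta\|_\theta^2\big). \tag{4.10}$$

In particular, w.h.p.,

$$ISE(\theta)\ge c\{v^4+\delta(\varepsilon)^2+w\}\quad\text{for all }\theta\in\Theta_n. \tag{4.11}$$

Next suppose that $v<n^{-3}$. Uniformly in such $v$, $P(|\log W|>n^{-2})\to0$. So all but $o(1)$ of the mass of $f^+_{(v,0)}$ lies in $\bigcup_i\{z:|\log(z/X_i)|\le n^{-2}\}$. This set meets $[0,\varepsilon_0+1]$ in measure $O(1/n)$. Since $\int f_\theta^+\ge c$ for all $\theta$ w.h.p., we get

$$\int_0^1|f_\theta-f|\ge F(1)-o(1).$$

Hence, w.h.p., $ISE\ge c$ throughout $\Theta\setminus\Theta_n$.

If $\varepsilon<z_n$, then $w\ge n^{-1/2}\log^{-2}n$, which is of larger order than $n^{-4/7}$. So only parameters in $\Theta_n$ with $\varepsilon\ge z_n$ need be considered. For these, the left side of (4.10) is $ISE(\theta)$.

*Theorem 2.1.* Here $\delta(\varepsilon)=\varepsilon$. Write $v=sn^{-1/7}$ and $\varepsilon=tn^{-2/7}$. By (4.1), (4.6) and (4.10),

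$$n^{4/7}ISE(\theta)\xrightarrow{P}\|s^2b_0+td\|^2+\kappa/(st), \tag{4.12}$$

uniformly on compact subsets of $(0,\infty)^2$. By (4.11), the left side is w.h.p. at least $c\{s^4+t^2+1/(st)\}$ for all the parameters still under consideration. By (4.4), the right side obeys a bound of the same form. This bound is positive and has compact sublevel sets. So the minimum $C_1$ exists and is positive, and the infima converge to it.

*Theorem 2.2.* Write $v=sn^{-1/5}$ and $\varepsilon=\tau+tn^{-2/5}$ with $\tau\in\mathcal P$. The same three formulas give

$$n^{4/5}ISE(\theta)\xrightarrow{P}\|s^2b_\tau+td\|^2+\kappa_\tau/s, \tag{4.13}$$

uniformly over $\theta\in\Theta$ for which $s$, $1/s$, $|t|$ and $1/\tau$ are bounded.

Conversely, on the event (4.11), the inequality $ISE(\theta)\le Cn^{-4/5}$ forces

$$v\le C'n^{-1/5},\qquad v\varepsilon\ge c'n^{-1/5},\qquad\delta(\varepsilon)\le C'n^{-2/5}.$$

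Thus $\varepsilon$ is bounded away from zero, and $\theta$ has the above form with $\tau$ its nearest lag. If $\tau=\varepsilon_0$, then $t\le0$.

When $d=0$ we may take $t=0$. With this convention, (4.4) and $\kappa_\tau\asymp1/\tau$ show that the limit in (4.13) is positive and has compact sublevel sets. The theorem follows.

*Corollary 2.1.* If $d\ne0$, then $\mathcal P$ is finite, and we may decrease $\varepsilon_0$ until it is empty. A selector with $\hat\varepsilon\xrightarrow{P}0$ lies in the smaller parameter set w.h.p., so Theorem 2.1 applies. If $d=0$, take $v=n^{-1/5}$ and $\varepsilon=1/\log n$. Then (4.1) with $\tau=\varepsilon$, together with (4.6) and (4.10), gives $ISE=O_P(n^{-4/5}\log n)$. ∎

### 4.4 Proof of Theorem 3.1

Write (3.1) as $\|\Gamma_\theta\|^2+Q_\theta$. In this proof $M$, $\rho$ and $\Lambda$ refer to case (II).

*The term $Q_\theta$.* By (4.5) and integration by parts, uniformly on $\Theta$,

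$$\Big|\int_{\bar\varepsilon}^\infty\big(f^+_{(v,0)}-T_vf\big)z^{-2}dz\Big|\le2D_n\bar\varepsilon^{-2}=o_P(1/\bar\varepsilon).$$

The function $\int_1^\infty T_vf(uy)y^{-2}dy$ of $(v,u)\in\bar\Theta$ is continuous and positive. Hence, w.h.p., $Q_\theta\ge cw$ on $\Theta$, and $Q_\theta\le Cw$ wherever $\varepsilon\ge z_n$.

In particular, $BCV\ge cn^{-1/4}$ outside $\Theta_n'=\{\theta\in\Theta:w\le n^{-1/4}\}$. For large $n$ we have $\Theta_n'\subset\Theta_n$.

*The term $\Gamma_\theta$.* By definition,

$$(\mu/\hat\mu)\Gamma_\theta=H_\theta+\mathcal D_\theta\xi_\theta+\iota\varepsilon\{f_\theta^+(0)-m_\theta(0)\}(m_\theta+\xi_\theta).$$

By case (I) of Lemma 4.4, $\|m_\theta+\xi_\theta\|_\theta=O_P(1)$ uniformly on $\Theta_n'$. The function $u^{1+j}q_v(u)$ has total variation at most $C/v$. So for $\varepsilon>0$,

$$\varepsilon|f_\theta^+(0)-m_\theta(0)|=\Big|\int(x/\varepsilon)^{1+j}q_v(x/\varepsilon)\,d(F_n-F)(x)\Big|\le CD_n/v.$$

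We claim that $D_n/v=o_P(\rho)$ uniformly on $\Theta_n'$. If $\varepsilon\ge z_n$, this follows from Lemma 4.3 and

$$v^2\rho^2\ge c\{v^6+1/(nv)\}\ge cn^{-6/7}.$$

If $\varepsilon<z_n$, then w.h.p. $D_n/v\le z_n/v=w\log^4n=o(\sqrt w)$. Lemma 4.4(c) now gives, uniformly on $\Theta_n'$,

$$\|\Gamma_\theta\|_\theta=M^{1/2}+o_P(\rho). \tag{4.14}$$

Combining this with Lemma 4.4(b), (4.3) and $Q_\theta\ge cw$, we find that w.h.p.

$$BCV(\theta)\ge c(v^4+\varepsilon^{2p}+\Lambda^2w)\quad\text{on }\Theta_n'. \tag{4.15}$$

*Location of the minimizer.* Put $a_n=n^{-1/9}$ if $p=1$, and $a_n=n^{-1/8}$ if $p=2$. Write $v=sa_n$ and $\varepsilon=ta_n^{2/p}$. On compact subsets of $(0,\infty)^2$ we have $w=o(a_n^4)$. So (4.2), Lemma 4.4(a) and (4.14) give, uniformly on such sets,

$$a_n^{-4}BCV(\theta)\xrightarrow{P}\|s^2b_0+t^pd_1\|^2+\frac{\mu f(0)R(k')}{3s^3t}. \tag{4.16}$$

Hence, w.h.p., $BCV(\hat\theta)\le Ca_n^4$ and $\hat\theta\in\Theta_n'$.

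If $\varepsilon<z_n$, the right side of (4.15) is at least

$$c\{v^4+1/(nvz_n)\}\ge c'n^{-2/5}(\log n)^{-8/5}.$$

This is of larger order than $a_n^4$, so $\hat\varepsilon\ge z_n$ w.h.p. For $\varepsilon\ge z_n$, the right side of (4.15) is at least $ca_n^4\{s^4+t^{2p}+1/(s^3t)\}$. Therefore $(\hat s,\hat t)$ lies w.h.p. in a fixed compact subset of $(0,\infty)^2$. By (4.16), its distance from the set of minimizers of the limit tends to zero in probability.

*The resulting error.* If $p=1$, then (4.1) and (4.10) give

$$n^{4/9}ISE(\hat\theta)=\|\hat s^2b_0+\hat td\|^2+o_P(1).$$

Replacing $(s,t)$ by $(us,u^2t)$ multiplies the two terms in (4.16) by $u^4$ and $u^{-5}$. At every minimizer the first term is therefore $5/9$ of the sum, which proves (a).

If $p=2$, apply (4.1) with $\tau=\hat\varepsilon\xrightarrow{P}0$. This gives $n^{1/2}ISE(\hat\theta)=\hat s^4\|b_0\|^2+o_P(1)$, which proves (b). ∎

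### 4.5 Proof of Theorem 3.2

With $F$ in place of $F_n$, the pilot converges to $f$ in $\|\cdot\|_*$. This follows from continuity of translation and from the uniform boundedness of $(1+x)^r\partial_x^r\{\chi(x/\ell)\}$ for $r\le2$. By integration by parts, restoring $F_n$ changes the pilot by $O(\ell^CD_n)$ in this norm. Hence $\|\check f-f\|_*\xrightarrow{P}0$. It follows that the estimates of $b_\tau$ and $d$ are consistent in $L^2$, and those of $\kappa$ and $\kappa_\tau$ are ratio consistent, uniformly in $\tau\le\varepsilon_0$.

For an uncorrected estimator, $\hat{\mathcal P}=\mathcal P=\emptyset$ by definition. For a corrected one put

$$\Delta(\tau)=\sup_x|\bar F(x+\tau)-\bar F(\tau)\bar F(x)|.$$

This function is Lipschitz, and on $[0,\varepsilon_0]$ it vanishes exactly on $\mathcal P\cup\{0\}$. It differs from its empirical version by at most $3D_n$. At a zero $\tau_0$, the $\tau$-derivative of the expression inside the absolute value is

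$$-\bar F(\tau_0)\{f(x)-f(0)\bar F(x)\}.$$

If $f$ is not exponential, this is nonzero for some $x$, and hence $\Delta(\tau)\ge c\delta(\tau)$. The following statements therefore hold w.h.p.

- If $\mathcal P=\emptyset$, then $\hat{\mathcal P}=\emptyset$.
- If $f$ is exponential, then $\hat{\mathcal P}=\mathcal T_n$.
- Otherwise $\hat{\mathcal P}\ne\mathcal T_n$, it contains the grid point nearest to each lag in $\mathcal P$, and each of its points is within $O(n^{-9/20})=o(n^{-2/5})$ of $\mathcal P$.

In each case compare the estimated criterion with the true criterion in (2.3) or (2.4), evaluating the latter at the nearest lag. By (4.4), their ratio tends to one in probability, uniformly over the search set. That set contains points converging to a true minimizer.

The selected coordinates therefore stay w.h.p. in a fixed compact set, and their true criterion is at most $C_1+o_P(1)$ or $C_2+o_P(1)$, respectively. Moving $\tau$ to the nearest lag changes $t$ by $o(1)$. The uniform limits (4.12) and (4.13), together with Theorems 2.1 and 2.2, complete the proof. ∎
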